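\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{{\sf P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\spn}{span}

\begin{document}

\begin{center}
{\Large\bf How Many Sobol' Points Does It Take\\[4pt] to Maximize a Linear Function?}

\vskip .2in
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In dimension $n$, a fixed relative accuracy $\delta$ is reached after $e^{O(n)}$ points, whatever the
direction numbers. For small $\delta$, the exponent ranges from $\sqrt{2\ln2\,\ln(1/\delta)}$ to
$\frac14\ln^2(1/\delta)$ over sequences of Sobol' type. For random direction numbers it is exactly that of
Monte Carlo.
\end{abstract}

\section{Introduction}

The simplest way to maximize a function on a box is to evaluate it at many points and keep the record.
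Polyak and Shcherbakov~\cite{PS} showed that, with random points, the cost is exponential in the dimension
even for the function $x_1+\dots+x_n$ on $[-1,1]^n$. The usual alternative is an $LP_\tau$ sequence of
Sobol'~\cite{Sobol}. For these sequences \cite{PS} gives only experiments, in which they behave much like
random points, and the estimation of the required length is left open.

The difficulty is a general one in quasi-Monte Carlo theory. The standard guarantees rest on the quality
parameter~$\tau$ and say nothing about the first $2^\tau$ points. For Sobol' sequences
$\tau\sim n\log_2n$, so the resulting bound on the length is $n^{(1+o(1))n}$. For the closely related
sequences of Niederreiter~\cite{Nied}, the standard value of $\tau$ is known to be exact~\cite{DN}.
Sequences with $\tau=O(n)$ exist, but they come from a different construction~\cite{NX}. Below the threshold
$2^\tau$, one imposes conditions such as Property~A or good two-dimensional projections by a search for
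direction numbers~\cite{JK,FL2}, or makes numerical comparisons with random points~\cite{NZ,PZ}. We know of
no earlier bound of the form $e^{O(n)}$ that holds for all direction numbers.

The first goal of this paper is to prove such a bound. It comes from a rank estimate which works far below
the threshold. Roughly, when $m$ is proportional to $n$, any $r$ leading binary digits of the first $2^m$
points contain at least
$$
r\bigl(1-e^{-m/(r+n)}\bigr)
$$
independent ones.

The second goal is to find out whether Sobol' points are better or worse than random ones. Let $N(\delta)$ be
the number of points needed to maximize every linear function with relative accuracy~$\delta$, and put
$\lambda=\ln(1/\delta)$. Table~\ref{T} gives the answer. The same rank estimate yields both extreme rows,
constants included. In particular, suitable direction numbers replace the Monte Carlo cost, about
$(2/(e\delta))^n$, by $\exp(O(n\sqrt\lambda))$, for all linear functions at once.

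\begin{table}[h!]
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
direction numbers & $n^{-1}\ln N(\delta)$ & Theorems\\
\hline
best   & $\sim\sqrt{2\lambda\ln2}$ & \ref{th:lower}, \ref{th:best}\\
random & the Monte Carlo exponent $I(\delta)\sim\lambda$ & \ref{th:random}\\
worst  & $\sim\lambda^2/4$ & \ref{th:upper}, \ref{th:worst}\\
\hline
\end{tabular}
\caption{The three exponents; first $n\to\infty$, then $\delta\to0$.}
\label{T}
\end{center}
\end{table}

The extreme values are bounds in all large dimensions and are attained in infinitely many. The first two
rows are realized by the original construction of Sobol'. The last is realized in a wider class, which admits
irreducible polynomials and invertible initial matrices. For the original construction we only locate the
worst exponent between $\lambda\ln\lambda$ and $\lambda^2/4$, which still separates it from Monte Carlo.

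Section~\ref{S:statement} contains the definitions. In Section~\ref{S:all} we prove the rank estimate and
the bounds valid for all direction numbers. Random, best, and worst direction numbers are treated in
Section~\ref{S:special}.

\section{Statement of the Problem}
\label{S:statement}

\subsection{A Motivating Example}

Take $n=20$, $\delta=1/8$, and the function $x_1+\dots+x_{20}$ on $[-1,1]^{20}$. Monte Carlo reaches this
accuracy with probability $0.95$ after about $8\cdot10^{16}\approx2^{56}$ samples. For the Sobol' sequence
$\tau=71$. The standard argument prescribes four binary digits in every coordinate and guarantees success
after $2^{71+80}=2^{151}$ points. The ratio of the two exponents is unbounded as $n$ grows. We ask how much
of this gap is due to the sequence and how much to the argument.

\subsection{The Sequences and the Optimization Setting}

Throughout, $\log$ is the binary logarithm and $P_m$ is the space of polynomials in $\F_2[z]$ of degree less
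than~$m$. The integer $\sum i_r2^r$ is identified with the polynomial $\sum i_rz^r$, so the first $2^m$
points of a sequence are indexed by~$P_m$.

Let $p_1,\dots,p_n\in\F_2[z]$ be distinct irreducible polynomials of degrees $e_1,\dots,e_n$, and let $U_j$
be an invertible $e_j\times e_j$ matrix over~$\F_2$. The field $K_j=\F_2[z]/(p_j)$ is identified with
$P_{e_j}$, and $U_j$ acts on it in the basis $1,z,z^2,\dots$. Given an index $f$, write
$f=\sum_uf_up_j^u$ with $f_u\in P_{e_j}$. Let $X_j(f)\in[0,1)$ be the number whose binary digits are the
blocks $U_jf_0,U_jf_1,\dots$; we call them the digits of coordinate~$j$. The points
$$
\xi(f)=\bigl(2X_1(f)-1,\dots,2X_n(f)-1\bigr)\in[-1,1]^n
$$
form a \emph{sequence of Sobol' type}. It is an $LP_\tau$ sequence with $\tau=\sum(e_j-1)$; see
\cite{Sobol,Nied,Tezuka}. The columns of $U_j$ are the initial direction numbers, and the familiar recurrence
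for the remaining ones is the identity $X_j(p_jf)=2^{-e_j}X_j(f)$.

We call the sequence \emph{triangular} if all $U_j$ are upper triangular; these are the irreducible Sobol'
sequences of~\cite{FL1}. We call it \emph{classical} if, moreover, $p_1=z$ and $p_2,p_3,\dots$ is the list of
all primitive polynomials in order of nondecreasing degree. We always assume that
\begin{equation}
\label{degrees}
k:=\max_je_j\le\log n+O(\log\log n).
\end{equation}
This holds in the classical case, since there are $\varphi(2^e-1)/e$ primitive polynomials of degree~$e$.

Following \cite{PS}, a point $x\in[-1,1]^n$ is \emph{$\delta$-accurate} for the function $c^\top x$ if
$c^\top x\ge(1-\delta)\|c\|_1$. Equivalently,
\begin{equation}
\label{accuracy}
\sum_jw_j\,|x_j-{\rm sign}\,c_j|\le\delta,\qquad w_j=|c_j|/\|c\|_1,
\end{equation}
where ${\rm sign}\,0=1$. Let $N(\delta)$ be the least $N$ such that, for every $c\ne0$, one of the first $N$
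points is $\delta$-accurate. Let $N_1(\delta)\le N(\delta)$ be the corresponding number for the single
function $x_1+\dots+x_n$. The problem is: \emph{Given $\delta\in(0,1)$, determine the growth of $N(\delta)$
and $N_1(\delta)$ with~$n$.}

The symbols $o(1)$ and $o(n)$ refer to $n\to\infty$ with the other parameters fixed. They are uniform over
all sequences satisfying~\eqref{degrees} with a given implied constant. We write $o_\delta(1)$ for a function
of $\delta$ that tends to zero as $\delta\to0$. The binary entropy is denoted by~$H$.

\subsection{Supporting Material}

Put $k_0=\lfloor\log n-\log\log n\rfloor$ and $J=\{j\colon e_j\ge k_0\}$. In each proof we fix a number $B$
of digits and put $\Pi=\prod_{j\notin J}p_j^B$. There are at most $2^e/e$ irreducible polynomials of
degree~$e$, so
\begin{equation}
\label{J}
|J|=n-o(n),\qquad\deg\Pi=o(n),\qquad\sum_{j\in J}2^{-e_j}=o(1).
\end{equation}

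{\bf Fact 1.} \emph{The first $B$ digits of the coordinates outside $J$ depend only on $f\bmod\Pi$ and can be
prescribed arbitrarily. For $j\in J$ and large $n$, the first $B$ digits of coordinate $j$ are independent
linear functionals of $f\bmod p_j$.}

\vskip .1in
{\bf Fact 2.} \emph{If $f\in P_m\setminus P_B$, then $f\bmod p_j$ lies in $P_B$ for at most $2^Bm/k_0$
indices $j\in J$.}

\vskip .1in
Fact~1 follows from the Chinese remainder theorem. For Fact~2, note that each of the $2^B$ nonzero
polynomials $f+h$, $h\in P_B$, has at most $m/k_0$ irreducible factors of degree at least~$k_0$. The last
fact is Cram\'er's theorem, together with Chernoff's bound, for the uniform distribution.

\vskip .1in
{\bf Fact 3} \cite{DZ}. \emph{For $x$ uniform on $[-1,1]^n$, the probability that
$\sum x_j\ge(1-\delta)n$ is at most $e^{-nI(\delta)}$ and equals $e^{-nI(\delta)+o(n)}$, where
$$
I(\delta)=\sup_{\theta>0}\Bigl[(1-\delta)\theta-\ln\frac{\sinh\theta}{\theta}\Bigr].
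$$}

The function $I$ is positive and continuous on $(0,1)$, and $I(\delta)=\lambda+\ln(2/e)+o_\delta(1)$. At any
fixed confidence level, Monte Carlo thus needs $e^{nI(\delta)+o(n)}$ samples for the function $\sum x_j$.

\section{Main Results: Arbitrary Direction Numbers}
\label{S:all}

\subsection{The Rank of the Leading Digits}

We begin with two lemmas about a linear operator $y$ on a finite-dimensional $\F_2$-space~$M$. The first one
belongs to the theory of minimal polynomial bases~\cite{Forney}; we include the proof.

\begin{lemma}
\label{l:monotone}
Let $v_1,\dots,v_R\in M$. For a vector $\ell$ of nonnegative integers put
$$
T(\ell)=\spn\{y^uv_a\colon 1\le a\le R,\ 0\le u<\ell_a\},\qquad
\beta(\ell)=\dim T(\ell+{\bf 1})-\dim T(\ell),
$$
where ${\bf 1}=(1,\dots,1)$. Then $\beta$ is nonincreasing in each $\ell_a$.
\end{lemma}

\begin{proof}
For $w\ge0$ let ${\cal R}_w$ be the set of $g\in\F_2[Y]^R$ with $\sum g_a(y)v_a=0$ and
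$\deg g_a\le\ell_a-w$ for all~$a$. The coefficients of $Y^{\ell_a-w}$ in $g_a$ form the leading vector
of~$g$. Let $E_w\subset\F_2^R$ be the space of these vectors. Then $E_0$ is the space of linear relations
among the $y^{\ell_a}v_a$ modulo $T(\ell)$, so $\beta(\ell)=R-\dim E_0$.

Multiplication by $Y$ shows that $E_{w+1}\subset E_w$, and ${\cal R}_w=0$ for large~$w$. Choose a basis of
$E_0$ adapted to this chain, and realize its $i$th vector by some $g^{(i)}\in{\cal R}_{w_i}$ with $w_i$
maximal. The $g^{(i)}$ are independent over the field $\F_2(Y)$, because the matrix
$(Y^{w_i-\ell_a}g^{(i)}_a)$ is a polynomial in $1/Y$ whose constant term has independent rows. Any element of
${\cal R}_w$ is moved into ${\cal R}_{w+1}$ by subtracting a combination of the $Y^{w_i-w}g^{(i)}$ with
$w_i\ge w$. Hence $\dim E_0$ is the rank of ${\cal R}_0$ over $\F_2(Y)$. The set ${\cal R}_0$ increases
with~$\ell$.
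\end{proof}

The second lemma concerns several families of vectors, or \emph{levels}, on which $y$ acts by shifts of
lengths $1,2,4,\dots$. It shows that the codimension of the span of their initial segments decays
geometrically with the number of levels.

\begin{lemma}
\label{l:levels}
Let $L_1\ge\dots\ge L_B\ge0$ be integers, and let $v_{h,i}\in M$, $h,i\ge0$, satisfy
$yv_{h,i}=v_{h,i+2^h}$. Assume that, for every $h$,
\begin{equation}
\label{spanning}
M=\spn\{v_{h+a-1,i}\colon1\le a\le B,\ i<L_a\}.
\end{equation}
Let $d$ be a positive multiple of $2^t$, and put $T_h=\spn\{v_{h',i}\colon h'\le h,\ i<d\}$. Then, for every
integer $s\ge1$,
$$
\codim T_t\le(1+s\kappa)^{-\lfloor t/(s+B-1)\rfloor}\dim M,\qquad
\kappa=\frac{d}{L_1+\sum_aL_a+2(B+1)d}\,.
$$
\end{lemma}

\begin{proof}
Level $h$ has the $2^h$ generators $v_{h,i}$, $i<2^h$. Giving all of them length $u$ in
Lemma~\ref{l:monotone} produces the vectors $v_{h,i}$, $i<u2^h$. Thus, for $h\le t$, the space $T_h$
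corresponds to the levels $h'\le h$ with lengths $d/2^{h'}$. Let $\beta_h$ be the value of $\beta$ for these
generators and lengths. Put
$$
x_h=\beta_h/2^h,\qquad\psi_h=\codim T_h+dx_h,
$$
with $T_{-1}=0$, $\beta_{-1}=x_{-1}=0$, and $\psi_{-1}=\dim M$.

First, pass from $T_{h-1}$ to $T_h$ by raising the length of level $h$ from $0$ to $d/2^h$ in unit steps.
Before each step, the value of $\beta$ for the levels $0,\dots,h$ is at least $\beta_h$, by
Lemma~\ref{l:monotone}. It is also at most $\beta_{h-1}$ plus the dimension gained in this step. Therefore
$$
\dim T_h-\dim T_{h-1}\ge\frac d{2^h}(\beta_h-\beta_{h-1})=d\Bigl(x_h-\frac{x_{h-1}}2\Bigr),
$$
that is,
\begin{equation}
\label{decrease}
\psi_{h-1}-\psi_h\ge\tfrac12dx_{h-1}\ge0,\qquad0\le h\le t.
\end{equation}

Next, fix $h$ with $0\le h\le t-B$. Put $h_a=h+a-1$, $u_a=\lfloor L_a/2^{h_a}\rfloor$, and
$u_{B+1}=L_{B+1}=0$. Start from $T_{h_B}$. For each $a=1,\dots,B$, perform the following step
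$u_a-u_{a+1}$ times: raise the lengths of all levels $0,\dots,h_a$ by one. By Lemma~\ref{l:monotone}, such a
step adds at most $\beta_{h_a}$ to the dimension. At the end, level $h_a$ contains all $v_{h_a,i}$ with
$i<d+u_a2^{h_a}$, and this bound is at least~$L_a$. By~\eqref{spanning} we have reached~$M$. Hence
$$
\codim T_{h_B}\le\sum_a\beta_{h_a}(u_a-u_{a+1})\le\sum_ax_{h_a}\bigl(L_a-\tfrac12L_{a+1}+d\bigr).
$$
Adding $dx_{h_B}$, we get $\psi_{h+B-1}\le\sum_a\omega_ax_{h+a-1}$, where the weights $\omega_a>0$ do not
depend on $h$ and have sum $d/(2\kappa)$. By~\eqref{decrease},
$$
\psi_{h+B-1}\le\frac2d\sum_a\omega_a(\psi_{h+a-1}-\psi_{h+a}).
$$
Let $h_0+s+B-1\le t$, and sum over $h=h_0,\dots,h_0+s-1$. Since $\psi$ is nonincreasing,
$$
s\kappa\,\psi_{h_0+s+B-1}\le\psi_{h_0}-\psi_{h_0+s+B-1}.
$$
It remains to iterate and to use $\codim T_t\le\psi_t$ and $\psi_0\le\dim M$.
\end{proof}

\begin{theorem}
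\label{th:rank}
Fix $B\ge1$ and $C>0$, and let $m=\lfloor Cn\rfloor$. For each $j\in J$, take $b_j\le B$ independent
$\F_2$-linear functionals on $K_j$, and put $r=\sum b_j$. Regard them as functionals on $P_m$, and let
$r-\Delta$ be their rank. Then, uniformly in all choices,
$$
\Delta\le(1+o(1))\,r\exp\Bigl(-\frac m{r+n}\Bigr).
$$
\end{theorem}

\begin{proof}
Let $\alpha_j\in K_j$ be the class of $z$, and let $\Tr$ denote the trace to~$\F_2$. The functionals have the
form $f\mapsto\Tr(\gamma_{j,a}f(\alpha_j))$, where $\gamma_{j,1},\dots,\gamma_{j,b_j}\in K_j$ are independent
over~$\F_2$. Put $M=\bigoplus_{j\in J}K_j^{b_j}$, and let $y$ multiply the $j$th summand by~$\alpha_j$.
Square roots in $K_j$ are unique and additive, so
$$
\Psi_h(f)=\Bigl(\bigl(\gamma_{j,a}f(\alpha_j)\bigr)^{1/2^h}\Bigr)_{j,a}
$$
is an $\F_2$-linear map from $\F_2[z]$ to~$M$. It satisfies $y\Psi_h(f)=\Psi_h(z^{2^h}f)$. We apply
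Lemma~\ref{l:levels} with $v_{h,i}=\Psi_h(z^i)$ and $L_a=\sum_{j\colon b_j\ge a}e_j$.

To check~\eqref{spanning}, let $M_a$ be the sum of the images of $\Psi_h,\dots,\Psi_{h+a-1}$, with $M_0=0$.
By the Chinese remainder theorem, $M_a$ is the direct sum over $j$ of the $K_j$-spans of the vectors
$$
\bigl(\gamma_{j,1}^{1/2^{h'}},\dots,\gamma_{j,b_j}^{1/2^{h'}}\bigr),\qquad h\le h'<h+a.
$$
The Moore determinant $\det(\theta_l^{2^{i-1}})_{i,l}$ of $\F_2$-independent elements $\theta_l$ is
nonzero~\cite[Lemma~3.51]{LN}. Hence $M_a$ contains $K_j^{b_j}$ whenever $b_j\le a$. Reducing $f$ modulo
$\prod_{b_j\ge a}p_j$ therefore changes $\Psi_{h+a-1}(f)$ by an element of $M_{a-1}$. So
$M_a=M_{a-1}+\Psi_{h+a-1}(P_{L_a})$ and $M_B=M$, which is~\eqref{spanning}.

Take $t=\lfloor\log n-2\log\log n\rfloor$ and $s=\lfloor\sqrt t\rfloor$. Let $d$ be the largest multiple of
$2^t$ with $d+k_02^t\le m$; then $d=(1-o(1))m$. We have $\dim M\le kr$ and $L_1+\sum L_a\le k(n+r)$. Thus
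$\kappa\ge\kappa_0$ for some $\kappa_0=(1-o(1))m/(k(n+r))$. Since $s\kappa_0\to0$, $t/k\to1$, and
$m/(n+r)\le C$, Lemma~\ref{l:levels} gives
\begin{equation}
\label{codim}
\codim T_t\le(1+o(1))\,kr\,e^{-m/(n+r)}.
\end{equation}

Now let $(\varepsilon_{j,a})\in\F_2^r$ be a linear relation among the given functionals on~$P_m$. For
$0\le u<k_0$, consider the functional
$\mu\mapsto\sum\varepsilon_{j,a}\Tr(\alpha_j^u\mu_{j,a})$ on~$M$. The trace is invariant under squaring, so
the value of this functional at $v_{h,i}$ is
$$
\sum_{j,a}\varepsilon_{j,a}\Tr\bigl(\gamma_{j,a}\alpha_j^{\,i+u2^h}\bigr).
$$
This vanishes for $h\le t$ and $i<d$, because $i+u2^h<m$. Let $\varepsilon$ run over a basis of the
relations. The resulting $k_0\Delta$ functionals are independent, since the trace form is nondegenerate and
$1,\alpha_j,\dots,\alpha_j^{k_0-1}$ are independent over $\F_2$ for $j\in J$. Hence
$k_0\Delta\le\codim T_t$, and the theorem follows from~\eqref{codim}.
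\end{proof}

\subsection{An Upper Bound on the Length}

The next result holds for any target point. It therefore applies not only to linear functions, but to all
functions that are Lipschitz in a weighted $l_1$-norm.

\begin{theorem}
\label{th:upper}
Given $\delta\in(0,1)$, put $B=\lceil\log(8/\delta)\rceil$ and $\Lambda=\ln(64B^2/\delta)$. Consider any
sequence of Sobol' type, any $x\in[-1,1]^n$, and any weights $w_j\ge0$ with $\sum w_j\le1$. One of the first
$\exp\bigl((\Lambda^2/4+o(1))n\bigr)$ points satisfies $\sum w_j|\xi_j-x_j|\le\delta$. In particular,
$$
\limsup_{n\to\infty}\frac{\ln N(\delta)}n\le\frac{\Lambda^2}4=\Bigl(\frac14+o_\delta(1)\Bigr)\lambda^2 .
$$
\end{theorem}

\begin{proof}
Put $C=\Lambda^2/(4\ln2)$ and $m=\lfloor Cn\rfloor$. We try to match the first $B$ digits of the numbers
$(1+x_j)/2$, writing $1$ as $0.11\dots$. By Fact~1, some $f_0\in P_{\deg\Pi}$ matches all of them
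outside~$J$, and then so does $f=f_0+\Pi f'$ for every $f'\in P_m$. Such an $f$ has degree at most $Cn+o(n)$.

For $j\in J$ and $a\le B$, digit $a$ of coordinate $j$ is an affine function of~$f'$. For fixed $j$ the
linear parts are independent on $K_j$, because $\Pi$ is invertible there. Give this digit the cost
$w_j2^{-a}$ and go through the digits in order of decreasing cost. Prescribe the correct value of a digit if
its linear part on $P_m$ is independent of the earlier ones, and skip it otherwise. The resulting system has
a solution~$f'$.

Let $r(\theta)$ be the number of digits of cost greater than $\theta$, and let $\Delta(\theta)$ be the number
of skipped digits among them. Their rank is $r(\theta)-\Delta(\theta)$, and
\begin{equation}
\label{error}
\frac12\sum_jw_j|\xi_j(f)-x_j|\le2^{-B}+\int_0^\infty\Delta(\theta)\,{\rm d}\theta .
\end{equation}
We have $r(\theta)\le Bn$ and $\int_0^\infty r(\theta)\,{\rm d}\theta\le1$. By concavity,
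$$
r(\theta)\le\sum_j\log\Bigl(1+\frac{w_j}\theta\Bigr)\le n\log\Bigl(1+\frac1{n\theta}\Bigr).
$$
For $\theta>2^{-i}/n$, $i\ge0$, this gives $r(\theta)\le(i+1)n$, and Theorem~\ref{th:rank} yields
$\Delta(\theta)\le(1+o(1))r(\theta)e^{-C/(i+2)}$. Split the integral at the points $2^{-i}/n$. Up to a factor
$1+o(1)$, it is at most
$$
e^{-C/2}+B\sum_{i\ge1}2^{-i}e^{-C/(i+2)}\le e^{-C/2}+8B^2e^{-\Lambda}+B2^{-2B}.
$$
Here the terms with $i\le2B$ were estimated by means of
$(i+2)\ln2+C/(i+2)\ge2\sqrt{C\ln2}=\Lambda$. Since $\Lambda\ge\ln576>8\ln2$, we have $C/2\ge\Lambda$. The
three summands are thus at most $\delta/576$, $\delta/8$, and $\delta/16$. As $2^{-B}\le\delta/8$, the
right-hand side of~\eqref{error} is less than $\delta/2$ for large~$n$. The bound on $N(\delta)$ follows
from~\eqref{accuracy}.
\end{proof}

The index $f_0$ may equally be taken in any other dyadic block of the same length. Hence the theorem remains
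true if an arbitrary initial part of the sequence is skipped.

\subsection{A Lower Bound on the Length}

To be efficient, a sequence must place many points near the vertices. This forces linear dependences among
its digits, and Theorem~\ref{th:rank} limits their number.

\begin{theorem}
\label{th:lower}
For all sequences of Sobol' type,
$$
\liminf_{n\to\infty}\frac{\ln N(\delta)}n\ge(1-o_\delta(1))\sqrt{2\lambda\ln2}.
$$
\end{theorem}

\begin{proof}
Let $\delta$ be small. Put $l=\log(1/\delta)$, $b=\lfloor l-2\log l\rfloor$, and
$\varepsilon=2^b\delta\le l^{-2}$. Suppose that $N(\delta)\le2^m$ with $m=\lfloor Cn\rfloor$, for infinitely
many~$n$.

For each $c\in\{-1,1\}^n$ select $f\in P_m$ with $\|\xi(f)-c\|_1\le\delta n$. If one of the first $b+1$
digits of coordinate $j$ differs from $(1+c_j)/2$, then $|\xi_j(f)-c_j|\ge2^{-b}$. This happens in at most
$\varepsilon n$ coordinates. In particular, one index serves at most $2^{H(\varepsilon)n}$ vertices, so at
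least $2^{(1-H(\varepsilon))n}$ indices are selected.

Consider the linear map on $P_m$ which records, for each $j\in J$, the differences between the digits
$2,\dots,b+1$ and the first digit. On the selected indices it takes at most
$2^{(H(\varepsilon)+\varepsilon b)n}$ values. Its kernel therefore has dimension at least
$(1-2H(\varepsilon)-\varepsilon b)n$. By Theorem~\ref{th:rank}, its rank is at least
$bn(1-e^{-C/(b+1)})-o(n)$. Consequently,
$$
1-2H(\varepsilon)-\varepsilon b\le C-b\bigl(1-e^{-C/(b+1)}\bigr)\le\frac C{b+1}+\frac{C^2}{2b}\,.
$$
The left-hand side is $1-o_\delta(1)$, so $C\ge(1-o_\delta(1))\sqrt{2b}$. It remains to multiply by $\ln2$
and note that $b\sim\lambda/\ln2$.
\end{proof}

\section{Main Results: Typical and Extreme Direction Numbers}
\label{S:special}

\subsection{Random Direction Numbers}

The following theorem agrees with the similarity of the two methods observed in~\cite{PS}. It is an analogue
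of the covering property of random linear codes~\cite{Covering}. Here, however, only $O(\log n)$ random bits
are available for each digit. We compensate for this by Fact~2, the observation behind the larger
sieve~\cite{Gallagher}.

\begin{theorem}
\label{th:random}
Fix $\delta\in(0,1)$ and polynomials satisfying~\eqref{degrees}, for instance the classical ones. Let the
$U_j$ be independent and uniformly distributed over the invertible upper triangular matrices. Then
$n^{-1}\ln N(\delta)$ and $n^{-1}\ln N_1(\delta)$ both tend to $I(\delta)$ in probability.
\end{theorem}

\begin{proof}
For $j\in J$, the entries of $U_j$ in the first $B$ rows and the last $e_j-B$ columns are independent fair
bits. Hence the first $B$ digits of $X_j(f)$ are uniform if $f\bmod p_j\notin P_B$. Say that $j$
\emph{separates} the pair $(f,f')$ if none of $f$, $f'$, $f+f'$ is congruent modulo $p_j$ to an element
of~$P_B$. In that case the first $B$ digits of $X_j(f)$ and of $X_j(f')$ are jointly uniform.

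{\bf Lower bound on $N_1(\delta)$.} Let $2^m\le e^{n(I(\delta)-\varepsilon)}$ with $\varepsilon>0$. Choose
$B$ so that $\delta_1=\delta+2^{2-B}<1$ and $I(\delta_1)>I(\delta)-\varepsilon$. Let
$f\in P_m\setminus P_B$. By Fact~2, all but $o(n)$ coordinates of $\xi(f)$ can be coupled, within $2^{1-B}$,
with independent uniform variables on $[-1,1]$. By Fact~3,
$$
\Prob\Bigl\{\sum_j\xi_j(f)\ge(1-\delta)n\Bigr\}\le e^{-nI(\delta_1)+o(n)},
$$
and the sum over these $f$ tends to zero. For $0\ne f\in P_B$ and $j\in J$, the digits of $X_j(f)$ are
$\deg f$ fair bits followed by $1,0,0,\dots$. So $\xi_j(f)$ has mean zero, and the law of large numbers
disposes of these finitely many indices. Finally, $\xi(0)=(-1,\dots,-1)$. Thus $N_1(\delta)>2^m$ with
probability tending to one.

{\bf Upper bound on $N(\delta)$.} Fix $\varepsilon>0$ and put
$m=\lceil n(I(\delta)+2\varepsilon)/\ln2\rceil$. By Fact~3, there are $\delta'<\delta$ and $D$ with the
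following property for all large~$B$. Divide $[-1,1]^D$ into $2^{BD}$ equal closed cubes, and let $E$ be the
set of cubes on which $\sum_{i\le D}(1-x_i)\le D\delta'$. Then the proportion $\rho$ of cubes in $E$
satisfies
$$
\rho\ge2e^{-D(I(\delta)+\varepsilon)}.
$$
Fix such a $B$ and a $\zeta>0$ with $(1+\zeta)\delta'+7\zeta+2^{1-B}\le\delta$. Then fix
$K>2B/\varepsilon$ so large that, for large $n$, Theorem~\ref{th:upper} with accuracy $\zeta$, applied to any
$\lceil n/K\rceil$ of the coordinates, requires at most $2^m$ points.

Given $c$, define $w_j$ by~\eqref{accuracy}, and let $A$ consist of the $\lceil n/K\rceil$ heaviest
coordinates. There is $f^*\in P_m$ with $\sum_{j\in A}w_j|\xi_j(f^*)-{\rm sign}\,c_j|\le\zeta$. Outside $A$
we have $w_j\le K/n$, so the \emph{label} $\lceil nw_j/\zeta\rceil$ takes a bounded number of values. The
\emph{type} of $c$ consists of the set $A$, the first $B$ digits of $X_j(f^*)$ for $j\in A$, the labels
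outside $A$, and the signs of all~$c_j$. There are $2^{O(n)}$ conceivable types.

Fix one of them and reveal $U_j$ for $j\in A$. Let $S$ be the set of $f\in P_m$ with the specified digits
on~$A$. If $S$ is empty, the type does not occur. Otherwise $|S|\ge2^{m-B|A|}$, by linearity. As long as more
than $\zeta n/K$ coordinates in $J$ are unrevealed, we perform the following step. Choose $D$ of them with a
common label, and reveal their matrices. Let $S'$ be the set of $f\in S$ whose first $B$ digits in these
coordinates, complemented where $c_j<0$, describe a cube of~$E$. If $|S'|\ge\rho|S|/2$, replace $S$ by~$S'$.
Otherwise declare a failure and keep~$S$. At all times,
$$
|S|\ge2^{m-B|A|}(\rho/2)^{n/D}\ge e^{\varepsilon n/2}.
$$

We specify the choice of the $D$ coordinates. All but a fraction $3\cdot2^B/|S|$ of the pairs in $S\times S$
have $f,f',f+f'\notin P_B$. By Fact~2, such a pair is separated by all but $o(n)$ coordinates. Some label is
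carried by at least a fixed positive multiple of $n$ unrevealed coordinates in~$J$. By averaging, we can
choose $D$ of these so that all but a fraction $o(1)$ of the pairs are separated by each of them.
Conditionally on the past, $|S'|/|S|$ then has mean $\rho+o(1)$ and second moment $\rho^2+o(1)$. By
Chebyshev's inequality, a step fails with conditional probability at most $\epsilon_n$, where
$\epsilon_n\to0$ does not depend on the type or on the past.

The probability of more than $\zeta n/(KD)$ failures is at most $2^n\epsilon_n^{\zeta n/(KD)}$, which decays
faster than any exponential. With probability tending to one, this happens for no type. Now take any $c$, and
any $f$ in the final set $S$ for its type. In the sum~\eqref{accuracy}, the set $A$ contributes at most
$\zeta+2^{1-B}$. Rounding the weights up to multiples of $\zeta/n$, we see that the successful steps
contribute at most $(1+\zeta)\delta'$. There are at most $3\zeta n/K$ other coordinates, and they contribute
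at most~$6\zeta$. Hence $\xi(f)$ is $\delta$-accurate, and $N(\delta)\le2^m$.
\end{proof}

\subsection{Digits Taken from a Subfield}

Both extreme examples use one source of linear dependence, the trace to a subfield. The same mechanism
accounts for the dimension of long BCH codes~\cite{Berlekamp} and of exceptional subspace subcodes of
Reed--Solomon codes~\cite{HMS}.

Fix a prime $b$, and let $s\to\infty$ through the primes. Put
$$
q=2^b,\qquad k=bs,\qquad n_0=2^k/k.
$$
There are $(1-o(1))n_0$ irreducible polynomials of degree~$k$. For each $p_j$ of degree $k$, identify $K_j$
with $\F_{2^k}$, and let $\alpha_j$ be the class of~$z$. Let $\Tr_q$ be the trace from $\F_{2^k}$ to $\F_q$.
Given $\gamma\in\F_2[z]$, define
$$
\Phi_j(f)=\Tr_q\bigl(\gamma(\alpha_j)f(\alpha_j)\bigr)\in\F_q .
$$
The next lemma shows that these maps come close to equality in Theorem~\ref{th:rank}.

\begin{lemma}
\label{l:trace}
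Let $\deg\gamma=o(n_0)$ and $m=\lfloor Cn_0\rfloor$. The map $f\mapsto(\Phi_j(f))_j$ on $P_m$ has
$\F_2$-rank at most $bn_0\bigl(1-e^{-C/b}+o(1)\bigr)$.
\end{lemma}

\begin{proof}
The image lies in the span of the vectors $(\Tr_q\alpha_j^i)_j$ with $i<m'=m+\deg\gamma$. Write $i$ as a word
of $s$ digits in base~$q$. A cyclic shift of the word multiplies $i$ by $q$ modulo $2^k-1$ and leaves the
vector unchanged. It suffices to count the cyclic classes that meet $[0,m')$.

For a uniformly random word, the event that a given shift is at least $m'$ is increasing in each digit.
Increasing events in a product space are positively correlated~\cite{Harris}. Hence all $s$ shifts are at
least $m'$ with probability at least $(1-m'/2^k)^s=e^{-C/b}+o(1)$. As $s$ is prime, all but $q$ of the
classes have $s$ elements. Finally, $2^k/s=bn_0$.
\end{proof}

To use this for classical sequences, we need dimensions in which almost all the polynomials have the same
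degree. Put $\eta_b=1-\varphi(2^b-1)/(2^b-1)$.

\begin{lemma}
\label{l:primitive}
We have $\eta_b\le(1+\ln b)/b$. Along an infinite sequence of primes $s$, there are
$(1-\eta_b+o(1))n_0$ primitive polynomials of degree $k=bs$ and only $o(n_0)$ of smaller degree.
\end{lemma}

\begin{proof}
The number $2^b-1$ has fewer than $b$ prime divisors, all congruent to $1$ modulo~$b$. The sum of their
reciprocals is at most $(1+\ln b)/b$, which gives the first claim. The other prime divisors of $2^k-1$ are
congruent to $1$ modulo $s$, and their reciprocals sum to at most $(1+\ln k)/s=o(1)$. So
$\varphi(2^k-1)/k=(1-\eta_b+o(1))n_0$.

Fix an integer $u$. For any $Z$, consider the primes $l\equiv-1\pmod{8\,Z!}$. The number $2$ is a square
modulo $l$, so its order divides $(l-1)/2$ and is coprime to~$Z!$. By Dirichlet's theorem, $\sum1/l$
diverges. Multiplying finitely many of these orders, we obtain an integer $D$, coprime to $Z!$, such that
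$\varphi(2^e-1)\le2^e/u$ whenever $D\mid e$.

Increasing $Z$ repeatedly gives pairwise coprime integers $D_1,\dots,D_u$ with this property, all coprime
to~$b\cdot u!$. By Dirichlet's theorem again, infinitely many primes $s$ satisfy $bs\equiv i\pmod{D_i}$ for
all $i\le u$. For large such $s$, the number of primitive polynomials of degree less than $k$ is at most
$$
\sum_{i=1}^u\frac{2^{k-i}}{u(k-i)}+\sum_{e<k-u}\frac{2^e}e=O(n_0/u),
$$
with an absolute implied constant. Now let $u\to\infty$, choosing one large $s$ for each~$u$.
\end{proof}

When we apply Lemma~\ref{l:primitive}, the list $p_1,\dots,p_n$ consists of $z$ and all primitive polynomials
of degree at most~$k$. Then $n=(1-\eta_b+o(1))n_0$.

\subsection{The Best Direction Numbers}

\begin{theorem}
\label{th:best}
For every small $\delta$ there are classical sequences, in infinitely many dimensions $n$, such that every
vertex of $[-1,1]^n$ is within $l_\infty$-distance $\delta$ of one of the first
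$$
\exp\bigl((1+o_\delta(1))\,n\sqrt{2\lambda\ln2}\,\bigr)
$$
points. In particular, Theorem~\ref{th:lower} is sharp.
\end{theorem}

\begin{proof}
Put $B=\lceil\log(2/\delta)\rceil$, and let $b$ be the least prime with $b\ge B+2\log B$. Define $C>0$ by
$$
C-b\bigl(1-e^{-C/b}\bigr)=1+2/B .
$$
As $\delta\to0$, we have $b\sim\lambda/\ln2$, $C\sim\sqrt{2b}$, and $\eta_b\to0$. Take the dimensions given
by Lemma~\ref{l:primitive} and put $m=\lfloor Cn_0\rfloor$. It suffices to choose the $U_j$ so that, for each
vertex $c$, some $f\in P_m$ has the first $B$ digits of every coordinate $j$ equal to $(1+c_j)/2$.

{\bf The subspace.} Let $\gamma=\Pi\gamma_0$ with $\gamma_0\in P_k$. Call $j$ \emph{good} if $e_j=k$ and
$\Phi_j$ is injective on~$P_B$. For uniformly random $\gamma_0$ and $0\ne f\in P_B$, the value $\Phi_j(f)$ is
uniform in~$\F_q$. So we can fix $\gamma_0$ such that at most $2^{B-b}n_0\le n_0/B^2$ coordinates of degree
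$k$ are not good. Let $W\subset P_m$ be the common kernel of the $\Phi_j$, and let $W'$ consist of the
multiples of $\Pi$ in~$W$. By Lemma~\ref{l:trace} and~\eqref{J},
\begin{equation}
\label{W}
\dim W'\ge(1+2/B)n_0-o(n).
\end{equation}
We also need some explicit elements of~$W$. The map
$$
F(h)=h+\gamma^{q-1}h^q
$$
is $\F_2$-linear, and $F(h)\equiv h\pmod\Pi$. Since $\gamma F(h)=\gamma h+(\gamma h)^q$, all the $\Phi_j$
vanish at $F(h)$. Thus $F(h)\in W$ whenever $\deg F(h)<m$. The map induced by $F$ on any $K_j$ has at most
$q$ zeros.

{\bf The matrices.} Outside $J$, let $U_j$ be the identity. For $j\in J$ we specify the first $B$ rows, as
functionals on $K_j$, and take the other rows from the identity matrix. For good $j$, choose a linear map
$\pi_j\colon K_j\to P_B$ which is the identity on $P_B$ and vanishes on $\ker\Phi_j$. With $[z^i]$ denoting a
coefficient, let row $a$ be
$$
f\mapsto[z^{a-1}]\pi_jf+\theta_j(f)\quad\mbox{for good }j,\qquad
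f\mapsto[z^{a-1}]f+\theta_{j,a}(f)\quad\mbox{for the other }j\in J.
$$
Here all the $\theta$'s are independent and uniform among the functionals vanishing on~$P_B$. The upper left
$B\times B$ block is the identity, so the sequence is classical.

On $W$, the first $B$ digits of a good coordinate all equal~$\theta_j$. Consider the functionals $\theta_j$
for good $j$, together with the first $B$ rows for the other $j\in J$. Their number is
$r\le(1+1/B)n_0+o(n)$. If they are independent on $W'$, we are done. Indeed, given a vertex, Fact~1 provides
$h\in P_{\deg\Pi}$ with the correct digits outside~$J$. The index $F(h)\in W$ has the same digits there, and
adding a suitable element of $W'$ corrects the digits in~$J$.

{\bf Independence.} Consider a nontrivial linear combination of the $r$ functionals, and let $S\subset J$ be
the set of coordinates it involves. It is the sum of a fixed functional and a uniformly random functional on
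$\bigoplus_{j\in S}K_j/P_B$. It therefore vanishes on $W'$ with probability at most $2^{-D(S)}$, where $D(S)$
is the dimension of the image of $W'$ in this direct sum. Put $\sigma=\lfloor m/(2qk)\rfloor$. We sum the
probabilities over three ranges of~$|S|$.

Let $|S|\le\sigma$. The polynomials $h\in\Pi P_{\sigma k}$ take all tuples of residues modulo the $p_j$,
$j\in S$, and they satisfy $F(h)\in W'$ for large~$n$. Hence $D(S)\ge\sum_{j\in S}(e_j-b-B)$. By~\eqref{J},
this range contributes at most
$$
\prod_{j\in J}\bigl(1+2^{2B+b-e_j}\bigr)-1=o(1).
$$

Let $\sigma<|S|\le2^Bm/k_0$. There are $2^{o(n)}$ such combinations. Since $D(S)$ is monotone in $S$, we have
$D(S)\ge\sigma(k_0-b-B)\ge m/(3q)$ for large~$n$. This range contributes $o(1)$.

Let $|S|>2^Bm/k_0$. Fact~2 gives $D(S)\ge\dim W'-B$. There are at most $2^r$ combinations, so by~\eqref{W}
this range contributes $o(1)$ as well. The required matrices thus exist for large~$n$.
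\end{proof}

\subsection{The Worst Direction Numbers}

\begin{theorem}
\label{th:worst}
For every small $\delta$ there are sequences, in infinitely many dimensions $n$, for which
$n^{-1}\ln N_1(\delta)$ is at least
\begin{enumerate}
\item[\rm(a)] $(\frac14-o_\delta(1))\lambda^2$, among sequences of Sobol' type;
\item[\rm(b)] $(\frac18-o_\delta(1))\lambda^2$, among triangular sequences;
\item[\rm(c)] $(1-o_\delta(1))\lambda\ln\lambda$, among classical sequences.
\end{enumerate}
In particular, the constant $\frac14$ in Theorem~\ref{th:upper} is sharp, already for the function
$x_1+\dots+x_n$.
\end{theorem}

\begin{proof}
Let $b\ge11$ be prime and $2^{-b}\le\rho<1$. Put $C=b\ln(1/\rho)$ and $m=\lfloor Cn_0\rfloor$. In (a) and (b)
we use all irreducible polynomials of degree $k$, and in (c) the list given by Lemma~\ref{l:primitive}. In
each case $n\le(1+o(1))n_0$.

Suppose that $\gamma\in P_k$ is given, together with a set $G$ of at least $(1-\rho/2-o(1))n_0$ coordinates
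of degree~$k$. We claim that there are nonzero $\zeta_j\in\F_q$, $j\in G$, such that
\begin{equation}
\label{far}
\#\{j\in G\colon\Phi_j(f)\ne\zeta_j\}>\rho n_0/8\qquad\mbox{for all }f\in P_m .
\end{equation}
The logarithm of the number $(q-1)^{|G|}$ of candidates is at least
$\bigl(b(1-\rho/2)-2\rho-o(1)\bigr)n_0$. By Lemma~\ref{l:trace}, the logarithm of the number of those
violating~\eqref{far} is at most
$$
\bigl(b(1-\rho)+H(\rho/8)+b\rho/8+o(1)\bigr)n_0 .
$$
Since $H(\rho/8)\le(\rho/8)\log(8e/\rho)\le\rho(b+5)/8$, the difference is at least
$\bigl(\rho(2b-21)/8-o(1)\bigr)n_0>0$. The claim follows.

We shall choose $\gamma$, $G$, $B$, and the matrices so that, for $j\in G$,
\begin{equation}
\label{force}
\mbox{if the first $B$ digits of $X_j(f)$ all equal $1$, then $\Phi_j(f)=\zeta_j$.}
\end{equation}
Then~\eqref{far} gives $\sum_j(1-\xi_j(f))>2^{1-B}\rho n_0/8$ for all $f\in P_m$. For large $n$ we conclude
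that $N_1(\delta_b)>2^m$, where $\delta_b=\rho2^{-B-3}$; that is,
\begin{equation}
\label{exponent}
n^{-1}\ln N_1(\delta_b)\ge b\ln2\,\ln(1/\rho)-o(1).
\end{equation}

For (a), take $\gamma=1$, $B=b$, $\rho=2^{-b}$, and let $G$ contain all coordinates. The map $\Phi_j$ sends
$K_j$ onto~$\F_q$. Compose it with a linear isomorphism $\F_q\to\F_2^b$ taking $\zeta_j$ to $(1,\dots,1)$.
Use the result as the first $b$ rows of an invertible matrix~$U_j$. Then~\eqref{force} holds,
$\ln(1/\delta_b)\sim2b\ln2$, and the bound in~\eqref{exponent} is $(b\ln2)^2$.

For (b) and (c), take $B=b+1+\lceil\log(4/\rho)\rceil$. Let $G$ consist of the coordinates of degree $k$ for
which $\Phi_j$ maps $P_{B-1}$ onto~$\F_q$. For uniformly random $\gamma\in P_k$, the composition of $\Phi_j$
with a nonzero functional on $\F_q$ is a uniformly random functional on~$K_j$. So $j\notin G$ with
probability at most $2^{b-(B-1)}\le\rho/4$. Some $\gamma$ therefore makes $G$ large enough, provided that
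$\eta_b\le\rho/4$ in case~(c).

For $j\in G$ there is a polynomial $f_j$ of degree exactly $B-1$ with $\Phi_j(f_j)=\zeta_j$. There is also an
invertible upper triangular $B\times B$ matrix $R_j$ taking $f_j$ to $(1,\dots,1)$. Choose a linear map
$\pi_j\colon K_j\to P_B$ which is the identity on $P_B$ and satisfies $\Phi_j\pi_j=\Phi_j$; this is possible
because $P_B+\ker\Phi_j=K_j$. Let the first $B$ rows of $U_j$ be $R_j\pi_j$. Take all other rows, in all
coordinates, from the identity matrix. The matrices are upper triangular, and~\eqref{force} holds.

In (b), put $\rho=2^{-b/2}$. Then $\ln(1/\delta_b)\sim2b\ln2$, and the bound in~\eqref{exponent} is
$(b\ln2)^2/2$. In (c), put $\rho=4(1+\ln b)/b$ with $b$ large. Then $\ln(1/\delta_b)\sim b\ln2$, and the
bound is asymptotic to $b\ln2\,\ln b$.

This proves the three statements along the values~$\delta_b$. They extend to all small $\delta$, because
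$N_1$ is nonincreasing in $\delta$ and the ratio of consecutive primes tends to one.
\end{proof}

If $2^b-1$ is prime, then $\eta_b=1/(2^b-1)$, and the choice $\rho=2^{-b/2}$ is admissible for classical
sequences too. The loss in (c) relative to (b) is thus caused by possible small prime factors of $2^b-1$.

\section{Conclusions}

Although the standard quality parameter of a Sobol' sequence is of order $n\log n$, a fixed accuracy in
linear optimization is always reached after $e^{O(n)}$ points. For almost all direction numbers the exponent
is that of Monte Carlo, so the pessimistic conclusion of~\cite{PS} carries over to them. Special direction
numbers change the dependence on the accuracy in either direction, within the limits
$\sqrt{2\lambda\ln2}$ and $\lambda^2/4$.

The results are asymptotic. The error term in Theorem~\ref{th:rank} decays only like a power of $1/\log n$,
and we make no claim about particular tables of direction numbers in moderate dimensions. It also remains
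open whether the worst exponent for classical sequences is of order~$\lambda^2$.

\end{document}
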